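# Rotating Controllers in Self-Healing Interdependent Networks: At Bounded Degree, the Best Healing Threshold Is Either 1 or Θ(1/a)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-healing model of Behfarnia and Eslami, failures spread through a physical network. Each cyber node supervises $a$ physical nodes and can repair one if it is the only failure among them. Density evolution predicts that, for large $a$, only a small initial disturbance can be healed. This paper asks how much can be healed when supervision follows the best schedule that can be fixed in advance. We assume bounded physical degrees, reliable cyber nodes and messages, and no restriction on which nodes may share a supervisor. As in density evolution, the network size tends to infinity before the number of rounds does. We prove a dichotomy. If the network contains linearly many bounded sets of small boundary, and can be cut cheaply into pieces of sublinear size, then a rotation of $a+1$ assignments heals every initial failure density below one. This holds for every contagion probability and every fixed delay, and it covers all planar networks of bounded degree. If either condition fails, the best threshold is $\Theta(1/a)$ for every fixed positive contagion probability and delay. On random regular networks without delay, the density evolution condition is asymptotically optimal among all such schedules as the degree grows.

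## I. Introduction

A cyber-physical system can repair itself by using working components to restore failed ones. Behfarnia and Eslami [1] model this ability as erasure decoding. Each cyber node acts as a parity check on $a$ physical nodes, while failures cross physical edges with probability $p$. Their density evolution analysis predicts healing when the initial failure density satisfies

$$\epsilon<\frac{1}{(a-1)(1+p\bar d)^2},\tag{1}$$

where $\bar d$ is the mean physical degree.

That analysis treats the failures seen by a cyber node as independent in every round. If the assignment of physical nodes to cyber nodes never changes, however, two failed nodes with the same supervisor stay failed forever. Some reassignment is therefore needed to realize (1). This raises a design question: *what is the largest disturbance that any schedule of assignments can heal, and how does it depend on the physical network?*

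We answer it for networks of bounded degree, with reliable cyber nodes and schedules fixed in advance. The contributions are these:

- We identify two geometric conditions, called *seeded* and *divisible*, that together are necessary and sufficient for the threshold to equal one for every $a$. Otherwise it is $\Theta(1/a)$, for fixed $p>0$ and fixed delay.
- Under these conditions we construct a schedule of period $a+1$ that works for every $p$ and every $\epsilon<1$. With high probability it heals all $n$ nodes in $O(\log n)$ rounds.
- On random regular networks without delay, we show that (1) is achievable and that no schedule improves it by more than a factor tending to one with the degree.
- We show that fewer than $a$ assignments never give threshold one. On square grids with $p=1$, exactly $a+1$ are needed to recover from a bounded number of survivors.

Section II discusses earlier work. Section III treats a simple network, and Section IV defines the general model. Section V states the results, Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

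## II. Related Work

The closest work is [1] and its conference version [2]. They adapt the density evolution method of Richardson and Urbanke [3] and optimize degree distributions within the resulting recursion. They do not optimize over schedules or bound what other designs can achieve.

Our construction borrows two ideas. The first is a decoding wave that travels along a chain of overlapping checks, as in spatially coupled codes [4]. The second is growth from a rare large droplet, as in bootstrap percolation [5]. Balogh, Peres, and Pete [6] showed that non-amenability can prevent such growth. In both settings a recovered node stays recovered, whereas here contagion keeps eroding the healthy region.

A second line of work cures epidemics with an external budget. Borgs et al. [7] proved lower bounds on expanders. Drakopoulos, Ozdaglar, and Tsitsiklis [8] related the required budget to cutwidth, and Hoffmann and Caramanis [9] studied curing with poor or absent observations. Our Theorem 3(a) is an expansion argument of this kind, combined with the standard relation between separators and expanding subgraphs [10].

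Hutchcroft, Rospuskova, and Tamuz [11] recently showed that hyperfiniteness characterizes the networks on which local agents can coordinate efficiently. Our criterion is similar in spirit, but it is strictly weaker than hyperfiniteness.

The present problem differs from these in that i) the ability to heal comes only from surviving nodes, ii) the checks are ours to design, and iii) an impossibility result must cover schedules that deliberately correlate the failures.

## III. Healing a Network of Islands

Let $P_i$, $i\in\mathbb Z_L$, be disjoint node sets of equal size, where $a$ divides $L$. Number the nodes of each set. A *window* consists of $a$ consecutive sets. For $1\le j\le a$, the $j$-th *sliding assignment* uses the windows whose last index is congruent to $j$ modulo $a$. Within each such window, nodes with the same number share a cyber node. Call a set *intact* if it contains no failed node.

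**Lemma 1.** *Suppose that no physical edge leaves any $P_i$, and that $a-1$ consecutive sets are intact. After $L$ passes through the sliding assignments, all the sets are intact.*

*Proof.* An intact set stays intact. If $P_{i-a+1},\dots,P_{i-1}$ are intact, then the window ending at $i$ is used during the next pass and heals all of $P_i$. ∎

For islands of bounded size and $\epsilon<1$, a long chain almost certainly contains such an intact run. The rest of the paper determines when this mechanism survives the presence of edges between the sets.

## IV. Problem Formulation and Modeling

### A. Network Model

A *family* $\mathcal G=(G_n)$ is an infinite sequence of physical graphs, where $G_n$ has $n$ nodes and maximum degree at most a constant $\Delta\ge1$. Fix $a\ge2$, $p\in(0,1]$, and an integer $\tau\ge1$.

An *assignment* is a collection of disjoint $a$-element node sets, called *clusters*, each served by one cyber node. A *schedule* is a sequence of assignments $\Pi_1,\Pi_2,\dots$. It may depend on the graph and the parameters, but not on the failures. At most $n/a$ cyber nodes are ever needed, as in [1].

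### B. Initial Disturbance, Contagion, and Healing

Each node belongs to the initial failed set $F_0$ independently with probability $\epsilon$. Round $t$ has two steps.

- **Contagion.** In each of $\tau$ slots, each directed edge transmits independently with probability $p$. A node fails if an edge from a failed neighbor transmits to it. This turns $F_{t-1}$ into $\tilde F_t$.
- **Healing.** Each cluster of $\Pi_t$ with exactly one node in $\tilde F_t$ heals that node. The remaining failures form $F_t$.

For $\tau=1$ these are the delay-free rules of [1], without message loss or cyber outages. Outages are treated at the end of Appendix A. For $\tau>1$ the cyber nodes act once every $\tau$ slots, on the current state. This convention differs from that of the delayed recursion in [1].

Put $x_t=\mathbb E|F_t|/n$. A choice of schedules for $\mathcal G$ *heals* $\epsilon$ if

$$\lim_{t\to\infty}\limsup_{n\to\infty}x_t=0.$$

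The *optimal threshold* $\epsilon^*(a,p,\tau)$ is the supremum of the densities that some choice of schedules heals.

### C. Monotonicity and Locality

The sets $F_t$ and $\tilde F_t$ increase with the initial failures and the transmissions. Adding clusters can only shrink them. We use Harris's inequality [12]: under a product measure, two increasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

Let $N^r(W)$ be the set of nodes within distance $r$ of $W$. Let $\Pi_t(W)$ be the union of $W$ and the clusters of $\Pi_t$ that meet it. Put $B=(\Delta+1)^\tau$.

The state of $W$ after round $t$ is determined by the previous state of $N^\tau(\Pi_t(W))$ and the transmissions inside that set. Iterating backward from one node through $j$ given rounds gives its *cone*. A cone has at most $(aB)^j$ nodes, and each node lies in at most $(aB)^j$ of these cones.

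### D. Two Geometric Conditions

A *$\delta$-seed* is a nonempty connected node set $S$ with at most $\delta|S|$ edges leaving it.

- $\mathcal G$ is **seeded** if for every $\delta>0$ there are $K,\gamma>0$ such that every large $G_n$ contains at least $\gamma n$ disjoint $\delta$-seeds of size at most $K$.
- $\mathcal G$ is **divisible** if for every $\delta>0$, every large $G_n$ can be cut into components of at most $\delta n$ nodes by deleting at most $\delta n$ edges.

The first condition lets healing start. The second lets it spread through the network.

## V. Threshold Analysis

**Theorem 1.** *For every family of bounded degree, exactly one of the following holds.*

1. *The family is seeded and divisible, and $\epsilon^*(a,p,\tau)=1$ for all $a$, $p$, and $\tau$.*
2. *The family lacks one of these properties, and for every $p>0$ and $\tau$ there is $C=C(\mathcal G,p,\tau)$ such that, for all $a\ge2$,*
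$$\frac1{(a-1)(1+p\Delta)^{2\tau}}\le\epsilon^*(a,p,\tau)\le\frac Ca .$$

Theorem 1 follows at once from Theorems 2, 3, and 4(a) below. It rules out all intermediate behavior. For example, no family has an optimal threshold of order $(\log a)/a$, or one that tends to $1/2$.

### A. Sufficient Condition for Threshold One

**Theorem 2.** *Let $\mathcal G$ be seeded and divisible, and fix $a$ and $\tau$. For all large $n$ there is a schedule of period $a+1$, independent of $p$ and $\epsilon$, with these properties.*

*(a) For every $\epsilon<1$ there are $c,C>0$, independent of $n$, such that $\Pr(v\in F_t)\le Ce^{-c\min(t,n)}$ for all $v$ and $t$. In particular, all nodes are healthy after $O(\log n)$ rounds with probability tending to one.*

*(b) There is a set of $O(1)$ nodes whose initial survival guarantees eventual complete healing, even if every other node fails.*

The schedule consists of $a$ sliding rounds and one repair round. The sliding rounds match nodes that lie equally deep inside their seeds, so damage entering a seed stays near its boundary. The repair round then removes that damage.

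### B. Necessity of the Two Conditions

**Theorem 3.** *Fix $p>0$ and $\tau$. In each case below there is $C=C(\mathcal G,p,\tau)$ such that the conclusion holds for all $a\ge2$ and all $\epsilon\ge C/a$.*

*(a) If $\mathcal G$ is not divisible, then for infinitely many $n$, with probability $1-e^{-\Omega(n)}$, there are $\Omega(n)$ failed nodes throughout the first $e^{\Omega(n)}$ rounds. This holds even if assignments may depend on the observed failures.*

*(b) If $\mathcal G$ is not seeded, then every choice of schedules has $\limsup_n x_t\ge0.3$ for all large $t$.*

Part (b) does not follow from counting repairs. Such a network may consist of many separate components, and a schedule can concentrate its effort on a few at a time. The proof instead bounds, for every subset of a cone, the probability that it is intact.

### C. When Density Evolution Is Optimal

**Theorem 4.** *(a) Every family satisfies $\epsilon^*\ge 1/\big((a-1)(1+p\Delta)^{2\tau}\big)$.*

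*(b) Fix $a$, $p>0$, and $\beta\in(0,1]$, and let $\tau=1$. For every sufficiently large $d$ there is a class of $d$-regular graphs, containing a fraction $1-o(1)$ of those on $n$ nodes, such that every family drawn from it satisfies*
$$\frac1{(a-1)(1+pd)^2}\le\epsilon^*\le\frac{1+\beta}{(a-1)(pd)^2}.$$

Thus (1), derived in [1] as a sufficient condition, is asymptotically the exact limit of all schedules on random regular networks of large degree.

### D. The Number of Assignments

**Theorem 5.** *Suppose that a schedule uses at most $k$ distinct assignments.*

*(a) For all $t$ we have $x_t\ge\epsilon-k/a$. Hence threshold one requires $k\ge a$.*

*(b) If $k\le a$, $p=1$, and the network heals completely from $m$ initial survivors, then its pathwidth is at most $am/(a-1)$.*

A square grid with $n$ nodes has pathwidth $\sqrt n$. With $p=1$, it therefore needs $\Omega(\sqrt n)$ survivors under $a$ assignments. By Theorem 2(b), it needs only $O(1)$ under $a+1$.

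## VI. Examples and Comparison

A family is *hyperfinite* if for every $\delta>0$ there is $K$ such that deleting at most $\delta n$ edges can leave components of size at most $K$. Such a family is divisible. It is also seeded: apply the definition with $\delta/4$, and note that the components that are not $\delta$-seeds cover at most $n/2$ nodes. Grids of fixed dimension are hyperfinite. So are bounded-degree graphs that are planar or exclude a fixed minor [13], [14].

| Physical network (bounded degree) | Seeded | Divisible | $\epsilon^*$ |
|---|---|---|---|
| Planar graph, or grid of fixed dimension | yes | yes | $1$ |
| A ring and an expander, each on half the nodes | yes | no | $\Theta(1/a)$ |
| $\sqrt n$ disjoint expanders of size $\sqrt n$ | no | yes | $\Theta(1/a)$ |
| The previous network, plus a ring on 1% of the nodes | yes | yes | $1$ |

The middle rows show that neither condition implies the other. The last network is not hyperfinite. It shows that a small part with favorable geometry can rescue the whole system.

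For physical degree two and $p=0.8$, Table I.A of [1] reports thresholds $0.1002$, $0.0482$, and $0.0271$ for $a=3$, $5$, and $8$. These networks are planar, so rotations of $4$, $6$, and $9$ assignments give threshold one. This comparison is asymptotic. The construction needs $a-1$ consecutive seeds to survive, so the required network size grows very quickly with $a$, $\tau$, and $1/(1-\epsilon)$.

## VII. Conclusion

For bounded-degree networks and schedules fixed in advance, two geometric properties decide whether the optimal healing threshold is one or of order $1/a$. Density evolution has the right order in $a$ in the second case, and asymptotically the right constant on random regular networks of large degree without delay. In the first case, neither the contagion probability nor a fixed delay limits the threshold. We have not determined whether $a$ assignments, rather than $a+1$, always suffice for threshold one in that case. Message loss and limits on the distance between nodes of a cluster also remain to be studied.

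## Appendix

### A. Proof of Theorem 2

By monotonicity we may take $p=1$. Put
$$k=a+1,\qquad R=k\tau,\qquad \delta=\frac1{2a(\Delta+1)^R}.$$

**Seeds and blocks.** By divisibility we can delete $o(n)$ edges so that all components have size $o(n)$. List the nodes component by component. Any partition of this list into a bounded number of intervals is crossed by $o(n)$ edges of $G_n$.

Take $\Omega(n)$ disjoint $\delta$-seeds of size at most $K$. The *depth* of a node in a seed $S$ is its distance from the complement of $S$, capped at $R+1$. The nodes of depth $R+1$ form the *core*, and the others form the *rim*. Every rim node is within distance $R$ of the outer end of an edge leaving $S$. So the rim has at most $(\Delta+1)^R\delta|S|=|S|/(2a)$ nodes.

The *type* of a seed records its number of nodes at each depth. There are boundedly many types. Cut the list into $4a$ intervals whose lengths differ by at most one. Seeds are connected, so all but $o(n)$ of them lie inside a single interval. Hence some interval $Q$ contains $M=\Theta(n)$ seeds of one type, and we may take $M$ divisible by $a$. Call these seeds $S_i$, $i\in\mathbb Z_M$, and disregard the others.

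Put $b=\lfloor M/a^2\rfloor$. Remove $Q$ from the list and cut the rest into consecutive *blocks* $P_1,\dots,P_L$ of size $b$, with $L$ the largest possible multiple of $a$. Then $L=O(1)$, fewer than $ab\le|Q|/2$ nodes are left over, and $o(n)$ edges leave the blocks. Write $P^*=P_1\cup\dots\cup P_{a-1}$.

**Sliding rounds.** Number the nodes of each seed in order of depth. For $1\le j\le a$, let $\Pi_j$ consist of the $j$-th sliding assignment of the seeds and the $j$-th sliding assignment of the blocks. Seed nodes in one cluster then have equal depth.

**Repair round.** Consider an auxiliary process that starts with only $P^*$ healthy. It runs for $L$ periods of $k$ rounds, uses only the block clusters in rounds $1,\dots,a$, and heals nothing in round $k$. Let $X$ be the set of block nodes that are failed at its end.

If the edges leaving the blocks were deleted, Lemma 1 would give $X=\emptyset$. This deletion does not affect a node whose cone contains no endpoint of such an edge. Hence $|X|\le(aB)^{kL}\,o(n)=o(n)$.

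Let $Y$ consist of the nodes, outside the seeds and $P^*$, that lie in $X$ or in no block. Each cluster of $\Pi_k$ has one *target* and $a-1$ *helpers*, chosen as follows.

1. Each rim node is a target, with helpers from the core of its own seed. This uses at most half of each seed, so at least one core node per seed remains unused.
2. Each node of $P^*$ is a target, with helpers among the unused core nodes. There are enough, since $(a-1)^2b\le M$.
3. Each node of $Y$ is a target, with helpers among the block nodes outside $P^*\cup X$.

For the third rule, note that $|Y|\le\frac32|Q|+o(n)=\frac{3n}{8a}+o(n)$. So at most $3n/8+o(n)$ helpers are needed, while at least $n-2|Q|-o(n)\ge3n/4-o(n)$ are available. The schedule repeats $\Pi_1,\dots,\Pi_k$.

**The seeds heal.** Suppose that a seed is intact at the start of a period. Failures enter at depth one and advance by at most one level per slot. So in round $j$ of the period, the seed has no failure of depth greater than $j\tau$. Its core never fails, and rule 1 makes it intact again at the end of the period.

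Now suppose that $S_{i-a+1},\dots,S_{i-1}$ are intact at the start of a period. The window ending at $i$ is used in some round $j\le a$, and it heals every node of $S_i$ of depth greater than $j\tau$. From then on the preceding argument applies to $S_i$, so $S_i$ is intact at the end of the period.

An intact run of at least $a-1$ seeds therefore advances by at least one seed per period. The $\min(u,M)$ seeds preceding $S_i$ contain $\lfloor\min(u,M)/(a-1)\rfloor$ disjoint runs of length $a-1$. Thus

$$\Pr(S_i\text{ is not intact after }u\text{ periods})\le\Big(1-(1-\epsilon)^{(a-1)K}\Big)^{\lfloor\min(u,M)/(a-1)\rfloor}.\tag{2}$$

**The seeds heal the rest.** Suppose that all seeds are intact at the start of some period. Their cores stay healthy forever, and rule 2 makes $P^*$ intact at the end of that period.

During the next $L$ periods, the true failed set is contained in that of the auxiliary process. Just before the last healing step of these periods, every failed node is therefore in a rim, in $P^*$, or in $Y$. Every failed node is then a target and every helper is healthy, so the whole network heals. This takes $L+1$ periods in total. Part (b) follows by taking the nodes of $a-1$ consecutive seeds.

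For (a), let $t\ge k(L+1)$ and $u=\lfloor t/k\rfloor-L-1$. The cone of $v$ from time $t$ back to time $ku$ has at most $(aB)^{k(L+2)}=O(1)$ nodes. Suppose that every seed meeting this cone is intact at time $ku$. Then $v$ has the same state at time $t$ as if all seeds had been intact, so $v$ is healthy. A union bound with (2) proves (a), since $M=\Theta(n)$. Smaller values of $t$ are covered by enlarging $C$. ∎

**Remark (cyber outages).** In the recursion of [1], a cyber node may heal only if some cyber neighbor currently has a working physical node. This rule only removes repairs, so our impossibility results still apply. Threshold one also persists, provided that $2a$ divides $n$ and the graph on the $n/a$ cyber nodes has a perfect matching.

To see this, define $\delta$ with $2\Delta$ in place of $\Delta$. Choose an even number $\Theta(n)$ of disjoint $\delta/2$-seeds of equal bounded size, each inside one listed component, and sort them by component. Pair the first with the second node by node, the third with the fourth, and so on. Pair the remaining nodes consecutively along the list, and contract every pair.

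The contracted graphs have degree at most $2\Delta$ and contain $\Theta(n)$ disjoint bounded $\delta$-seeds. They are divisible, since a cut between listed components separates only $O(1)$ pairs. The proof above uses nothing more, so it applies to them.

Serve each cluster of $a$ pairs by two matched cyber nodes, each taking one node from every pair. If at most one pair contains a failure, both cyber nodes have a working node, so both may act. The pairs containing failures are therefore dominated by the contracted process with $p=1$ and initial density $1-(1-\epsilon)^2<1$.

### B. Proof of Theorem 3(a)

There is $\delta\in(0,1)$ for which the condition defining divisibility fails for infinitely many $n$. Consider such an $n$ and put $h=\delta/(1+\log_2(1/\delta))$.

Start with all nodes in one part. Split a part $X$ with $|X|>\delta n$ whenever it has a subset $A$, with $0<|A|\le|X|/2$, joined to $X\setminus A$ by at most $h|A|$ edges. Charge the cut edges to the nodes of $A$. Each node is charged at most $1+\log_2(1/\delta)$ times, so at most $\delta n$ edges are cut in all. Hence a part $X$ with $|X|>\delta n$ remains at the end. Every $A\subseteq X$ with $|A|\le|X|/2$ has at least $h|A|/\Delta$ neighbors in $X\setminus A$.

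Let $C=5\Delta/(ph\delta)$ and $y=\lfloor\epsilon\delta n/2\rfloor$. By the Chernoff bound, $|F_0\cap X|\ge y$ with probability $1-e^{-\Omega(n)}$.

Suppose that $|F_{t-1}\cap X|\ge y$, and choose a set $A$ of $y$ of these nodes. With conditional probability $1-e^{-\Omega(n)}$, at least $phy/(2\Delta)$ nodes of $X\setminus A$ are failed after the next slot. For $\epsilon\ge C/a$ and large $n$, this exceeds $n/a$. No assignment heals more than $n/a$ nodes, so $|F_t\cap X|\ge y$. A union bound over rounds finishes the proof. ∎

### C. Proof of Theorem 3(b)

Choose $\delta\in(0,1]$ for which the condition defining a seeded family fails. Put

$$\eta=\frac{p\delta}{6\Delta},\qquad C=\frac2{\eta^2}\ln\frac{10B}{\eta},\qquad\theta_t=\min\{1,(1+\eta)^t\epsilon\}.$$

Since $C/a\le\epsilon\le1$, we have $a\ge C$. Fix a time $T$ and let $K=(aB)^T$.

**Cones without seeds.** For infinitely many $n$, a maximal collection of disjoint $\delta$-seeds of size at most $K$ has fewer than $n/(2K^2)$ members. Its union $Z$ then has fewer than $n/(2K)$ nodes. For a node $v$, define

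$$V_T=\{v\},\qquad\tilde V_t=\Pi_t(V_t),\qquad V_{t-1}=N^\tau(\tilde V_t).$$

All these sets lie in the cone $V_0$. By locality, $V_0$ avoids $Z$ for at least half of the nodes $v$. Fix such a $v$.

By maximality, no component of a set $W\subseteq V_0$ is a $\delta$-seed. So every such $W$ has at least $\delta|W|/\Delta$ outside neighbors. We prove by induction on $t\le T$ that

$$\Pr(W\cap F_t=\emptyset)\le e^{-\theta_t|W|}\qquad\text{for all }W\subseteq V_t.\tag{3}$$

For $t=0$ this follows from $1-\epsilon\le e^{-\epsilon}$. Assume it for $t-1$, and write $\theta=\theta_{t-1}$.

**Contagion step.** Let $W\subseteq\tilde V_t$. For each outside neighbor of $W$, fix one edge from it into $W$. Let $O$ be the set of those neighbors whose edge transmits in the first slot of round $t$. This set is independent of $F_{t-1}$.

If $W$ avoids $\tilde F_t$, then $W\cup O\subseteq V_{t-1}$ avoids $F_{t-1}$. Using $1-e^{-\theta}\ge\theta/2$, we obtain

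$$\Pr(W\cap\tilde F_t=\emptyset)\le e^{-\theta|W|}\big(1-p(1-e^{-\theta})\big)^{\delta|W|/\Delta}\le e^{-\phi|W|},\tag{4}$$

where $\phi=(1+3\eta)\theta\le3/2$.

**Healing step.** Let $W\subseteq V_t$. For each cluster $c$ of $\Pi_t$, put $w_c=|W\cap c|$ and $X_c=|W\cap c\cap\tilde F_t|$.

Suppose that $W$ avoids $F_t$, and let $A=W\cap\tilde F_t$. Every node of $A$ was healed. So these nodes lie in distinct clusters, and the set
$$W_A=(W\cup\Pi_t(A))\setminus A\subseteq\tilde V_t$$
avoids $\tilde F_t$. Its size is $|W|+\sum_{c:\,c\cap A\ne\emptyset}(a-1-w_c)$.

For each fixed $A$, Harris's inequality and (4) give
$$\Pr(A\subseteq\tilde F_t,\ W_A\cap\tilde F_t=\emptyset)\le\Pr(A\subseteq\tilde F_t)\,e^{-\phi|W_A|}.$$
Summing over all $A\subseteq W$ whose nodes lie in distinct clusters yields

$$\Pr(W\cap F_t=\emptyset)\le e^{-\phi|W|}\ \mathbb E\prod_c\Big(1+X_c\,e^{-\phi(a-1-w_c)}\Big).\tag{5}$$

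Put $r=5e^{-\eta\theta a/2}$, and note that $e^\phi<5$. If $w_c\le a/2$, the factor for $c$ is at most $1+rX_c$. If $w_c>a/2$, it is at most
$$1+5X_c\le\frac5r(1+rX_c)\le e^{\eta\theta w_c}(1+rX_c).$$
In both cases it is at most $\exp(\eta\theta w_c+rX_c)$. Therefore

$$\Pr(W\cap F_t=\emptyset)\le e^{-(1+2\eta)\theta|W|}\ \mathbb E\,e^{r|W\cap\tilde F_t|}.\tag{6}$$

Since $\theta_t\le(1+\eta)\theta$, it remains to bound the last expectation by $e^{\eta\theta|W|}$.

If $\theta=1$, then $a\ge C$ gives $r\le\eta$, and the bound is immediate.

If $\theta<1$, then $\theta=(1+\eta)^{t-1}\epsilon\ge\eta tC/a$, so
$$r\le5\Big(\frac{\eta}{10B}\Big)^t\le\frac\eta{2B^t}.$$
Every node of $\tilde F_t$ is within distance $t\tau$ of $F_0$. Hence $|W\cap\tilde F_t|\le\sum_{u\in F_0}n_u$, where $n_u=|W\cap N^{t\tau}(u)|$. We have $n_u\le B^t$ and $\sum_un_u\le B^t|W|$. Since $rn_u\le1$, independence of the initial failures gives

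$$\mathbb E\,e^{r|W\cap\tilde F_t|}\le\prod_u\big(1+\epsilon(e^{rn_u}-1)\big)\le e^{2\epsilon rB^t|W|}\le e^{\eta\theta|W|}.$$

This proves (3). Taking $W=\{v\}$ gives $\limsup_nx_T\ge(1-e^{-\theta_T})/2$. For large $T$ we have $\theta_T=1$, and this bound exceeds $0.3$. ∎

### D. Proof of Theorem 4

**(a)** Construct the assignments one at a time. Given $\Pi_1,\dots,\Pi_{t-1}$, the event $v\in\tilde F_t$ depends only on the initial states and transmissions within a bounded set of nodes. Say that two nodes *conflict* if these sets meet. By locality, the number of conflicts per node is bounded independently of $n$.

Form the clusters of $\Pi_t$ greedily from pairwise nonconflicting nodes, until only $O_t(1)$ nodes are left over. The members of each cluster then have independent states before healing.

A contagion slot multiplies a common upper bound on failure probabilities by at most $1+p\Delta$. Healing turns a bound $y$ into $(a-1)y^2$. By induction, every node whose cone contains no leftover node of rounds $1,\dots,t$ satisfies $\Pr(v\in F_t)\le\xi_t$, where
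$$\xi_0=\epsilon,\qquad\xi_t=(a-1)(1+p\Delta)^{2\tau}\xi_{t-1}^2.$$
This covers all but $O_t(1)$ nodes, and $\xi_t\to0$ when $\epsilon$ is below the stated value.

**(b)** The lower bound is (a). For the upper bound, choose $\alpha\in(0,1/3)$ with
$$(1-a\alpha)(1-3\alpha)^2(1+\beta)>1,$$
and put $\eta=\alpha^2/6$. Let $\Gamma(S)$ be the set of nodes with a neighbor in $S$. Our class consists of the $d$-regular graphs with two properties:

- **(E1)** All adjacency eigenvalues except the largest have modulus at most $3\sqrt d$.
- **(E2)** $|\Gamma(S)|\ge(1-2\eta)d|S|$ whenever $|S|\le nd^{-3/2}$.

A random $d$-regular graph satisfies (E1) with probability $1-o(1)$, by Friedman's theorem [15].

Property (E2) follows from a standard count in the pairing model, which yields a simple graph with probability bounded away from zero [16]. Let $|S|=s\le nd^{-3/2}$, and pair the half-edges at $S$ one at a time. Each step hits $S$ or a previously reached node with conditional probability at most $2ds/n\le2(s/n)^{1/3}$. A violation of (E2) requires more than $\eta ds$ such steps. For large $d$, the probability of a violation at size $s$ is therefore at most
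$$(en/s)^s\,2^{ds}\big(2(s/n)^{1/3}\big)^{\eta ds}\le(s/n)^s.$$
The sum over $s$ is $o(1)$.

Now take any schedule. We may complete each assignment so that fewer than $a$ nodes are unclustered. Put
$$\epsilon=x=\frac{1+\beta}{(a-1)(pd)^2},\qquad f_t(v)=\min\{\Pr(v\in F_t),\,2ax\}.$$
We show that the average of $f_t$ is at least $x$, for every fixed $t$ and all large $n$. By monotonicity this gives $\epsilon^*\le x$. The claim holds at $t=0$.

Assume it for $t-1$, and choose $0\le f\le f_{t-1}$ with average exactly $x$. Discard nodes of $F_{t-1}$ independently to obtain a set $S$ with $\Pr(v\in S)=f(v)$. By locality, $|S|$ has variance $O(n)$. So for large $d$ we have $|S|\le nd^{-3/2}$ with probability $1-o(1)$.

Let $g(v)=\sum_{u\sim v}f(u)$. By (E1),
$$\sum_v(g(v)-dx)^2\le9d(2ax)^2n.$$
Thus for large $d$, at most $\alpha n/2$ nodes have $g(v)<(1-\alpha)dx$.

The differences $g(v)-\Pr(v\in\Gamma(S))$ are nonnegative. By (E2), their sum is
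$$\mathbb E\big(d|S|-|\Gamma(S)|\big)\le2\eta dxn+o(n)\le3\eta dxn.$$
So at most $\alpha n/2$ of them exceed $\alpha dx$. Consequently, all but at most $\alpha n$ nodes satisfy

$$\Pr(v\in\tilde F_t)\ge p\Pr(v\in\Gamma(S))\ge y:=(1-2\alpha)pdx.\tag{7}$$

Consider a cluster whose members all satisfy (7). If one member has $\Pr(v\in F_t)\ge2ax$, then $f_t$ averages at least $2x$ on the cluster. Otherwise, each member is the cluster's only node in $\tilde F_t$ with probability at least $y-2ax$. These events are disjoint. So for each member $v$, some other member lies in $\tilde F_t$ with probability at least $(a-1)(y-2ax)$. For large $d$, Harris's inequality gives
$$\Pr(v\in F_t)\ge y(a-1)(y-2ax)\ge(1-3\alpha)^2(1+\beta)x.$$

In both cases $f_t$ averages at least $(1-3\alpha)^2(1+\beta)x$ on the cluster. Such clusters cover at least $(1-a\alpha)n-a$ nodes, and the choice of $\alpha$ completes the induction. None of the lower bounds required of $d$ depends on $t$. ∎

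### E. Proof of Theorem 5

List the nodes that are ever healthy as $v_1,v_2,\dots$, in order of the first time at which they are healthy. The first $m$ are the initial survivors. For $i>m$, let $c_i$ be the cluster that first heals $v_i$. Its other members were healthy at the end of the preceding round, so $v_i$ is its last member in the list. The clusters $c_i$ are therefore distinct.

At most $kn/a$ distinct clusters are ever used. So at most $m+kn/a$ nodes are ever healthy, and taking expectations proves (a).

For (b), let $U_j=\{v_1,\dots,v_j\}$, and let $b_j$ count the nodes of $U_j$ with a neighbor outside $U_j$. For $j\le m$ we have $b_j\le m$.

Let $j>m$. Since $p=1$, every neighbor of a member of $c_i\setminus\{v_i\}$ also precedes $v_i$ in the list. A node counted by $b_j$ can thus belong to one of $c_{m+1},\dots,c_j$ only as its last member, and so belongs to at most one of them. Every other node of $U_j$ belongs to at most $a$ of them. Counting incidences gives
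$$a(j-m)\le a(j-b_j)+b_j,$$
so $b_j\le am/(a-1)$. Pathwidth equals the minimum of $\max_jb_j$ over all orderings of the nodes [17], which proves (b). ∎
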